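\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ker}{\mathbb{K}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Class}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nhat}{\widehat{\mathcal{N}}}
\newcommand{\Sighat}{\widehat{\Sigma}}
\newcommand{\Shat}{\widehat{S}}
\newcommand{\lamhat}{\widehat{\lambda}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\That}{\widehat{T}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\dhat}{\widehat{d}}
\newcommand{\mm}{\mathfrak{m}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\begin{center}
{\bf\LARGE Early stopping and general kernels:\\[4pt]
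Sharp limits for stopping rules and step sizes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Early-stopped gradient descent attains the minimax rate of
non-parametric regression for kernels with regular eigendecay. We
determine how far it can be from that rate when the kernel is only
assumed to be bounded. With $n$ samples, the worst-case ratio of the
$L^2(\PP)$ risk to the minimax risk is of order $n^{1/2}$ for the
stopping rule of Raskutti, Wainwright and Yu. Another rule, computed
from the same eigenvalues, lowers the ratio to $n^{1/3}$, and no choice
of stopping time and positive step sizes does better. Negative steps
lower it to $n^{1/5}$, and no further. These two lower bounds allow the
steps to depend on the data and on the regression function. They exclude
only schedules with order $n$ steps of length order $n$, and this
exclusion is necessary. Finally, every estimator that does not know the
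covariate distribution loses a factor of order $\log n/\log\log n$, and a
data-dependent spectral cut-off loses no more.
\end{abstract}

\section{Introduction}

An iterative algorithm for least squares produces a whole path of
estimates, which begins by underfitting and ends by overfitting. The
quality of an early-stopped estimate therefore depends on two things:
whether the path passes close to the regression function, and whether the
stopping rule finds the place where it does. For regression in a
reproducing kernel Hilbert space (RKHS), both questions have mostly been
studied under assumptions on the decay of the kernel eigenvalues.

Rates for early stopping were obtained by B\"uhlmann and Yu~\cite{BY} and
by Yao, Rosasco and Caponnetto~\cite{YRC}, among others. Our starting
point is the paper of Raskutti, Wainwright and Yu~\cite{RWY}, who gave a
stopping rule computed from the eigenvalues of the empirical kernel
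matrix. They bounded its error by a critical radius for every bounded
kernel, and showed that the bound is minimax-optimal for finite-rank and
Sobolev kernels. Their Section~3.3 also describes the rule as optimal for
general kernels. Later work matched the critical radius by a minimax lower
bound for the so-called regular kernels~\cite{YPW,WYW}, and obtained
minimax rates under other weak decay conditions~\cite{BM}. This leaves
the following question. For an arbitrary bounded kernel and covariate
distribution, how close to the minimax risk can one come by improving the
stopping rule or the step sizes?

We answer this question up to universal constants. Consider all problems
whose minimax risk is at most of order $m$, where
$n^{-1}\le m\le n^{-1/2}$. The table gives the order of the best possible
worst-case risk over these problems, and the resulting worst-case ratio to
the minimax risk.
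\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
Method & Risk & Ratio\\
\hline
The stopping rule of~\cite{RWY} & $n^{-1/2}$ & $n^{1/2}$\\
Any stopping rule, positive steps & $(m/n)^{1/3}$ & $n^{1/3}$\\
Any stopping rule, steps of either sign & $(m^3/n)^{1/5}$ & $n^{1/5}$\\
Any estimator that does not know $\PP$ &
$\frac{\log n}{n\log(1+\frac{\log n}{nm})}$ & $\frac{\log n}{\log\log n}$\\[4pt]
\hline
\end{tabular}
\end{center}

Theorem~\ref{ThmLower} proves the lower bounds in the first three rows. In
the second and third rows, the infimum over schedules is taken inside the
expectation, so the bounds cover hold-out, line search and oracle tuning.
The only restriction concerns the number of very long steps, and
Proposition~\ref{PropLong} shows that it cannot be dropped. The
obstruction is that the residual polynomial of gradient descent has only
real roots. Theorem~\ref{ThmUpper} gives matching stopping rules, which use
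only the empirical eigenvalues. Theorem~\ref{ThmAll} establishes the last
row. In particular, no data-dependent procedure of any kind is
minimax-optimal for all bounded kernels and all distributions.

It is known that spectral cut-off can outperform smoother forms of
regularization. For ridge regression, see Dhillon et al.~\cite{DFKU},
Dicker, Foster and Hsu~\cite{DFH}, and Amini~\cite{Amini}. The closest work
is that of Kim et al.~\cite{Kim}, which builds on Wu et al.~\cite{Wu}. For
Gaussian designs, they show that principal component regression dominates
every monotone spectral filter, and that it can beat gradient descent by a
factor $\sqrt n$ at a given regression vector. (They bound the
signal-to-noise ratio rather than the kernel and the Hilbert norm, so
there is no conflict with the table.) They also give two-sided risk bounds
for gradient descent with a constant step, a deterministic stopping time
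and independent sub-Gaussian features, from which the exponent $1/3$ can
be anticipated. Our lower bounds apply to filters that are neither
monotone nor independent of the responses, and our upper bounds assume
nothing about the covariate distribution. To our knowledge, neither the
$n^{1/5}$ barrier nor the barrier for all estimators has appeared before.

\section{Background and problem formulation}

\subsection{Kernel classes and minimax risk}

A \emph{problem} is a pair $(\Ker,\PP)$, where $\Ker$ is a measurable
kernel with separable RKHS $\Hil$ and $\sup_x\Ker(x,x)\le1$, and $\PP$ is a
covariate distribution. We observe
\[
y_i=f^*(x_i)+w_i,\qquad i=1,\dots,n,
\]
where the $x_i\sim\PP$ and $w_i\sim N(0,1)$ are all independent, and
$\|f^*\|_\Hil\le1$. We write $\|\cdot\|_2$ and $\|\cdot\|_n$ for the
$L^2(\PP)$ norm and the empirical norm, and set
\[
R(\fhat)=\sup_{\|f^*\|_\Hil\le1}\E\|\fhat-f^*\|_2^2,
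\qquad R^*=\inf_{\fhat}R(\fhat).
\]
The minimax risk $R^*$ is computed separately for each problem, so the
estimator in its definition may depend on $\PP$. The letters $c,C$ denote
positive universal constants, and $n$ is always assumed to exceed a
universal constant.

Let $k_x=\Ker(\cdot,x)$, and define the operators
$\Sigma=\E[k_x\otimes k_x]$ and
$\Sighat=\frac1n\sum_ik_{x_i}\otimes k_{x_i}$ on $\Hil$. Their quadratic
forms are $\|f\|_2^2$ and $\|f\|_n^2$, and their traces are at most one. We
denote their eigenvalues, in non-increasing order and padded with zeros, by
$\lambda_j$ and $\lamhat_j$. The non-zero $\lamhat_j$ are those of the
matrix $K=[\Ker(x_i,x_j)/n]$. The following fact is standard, and a proof
is included in Appendix~\ref{AppMinimax}.

\begin{lemma}\label{LemMinimax}
Let $\mm=\min_{k\ge0}\{k/n+\lambda_{k+1}\}$. Then $c\,\mm\le R^*\le2\mm$.
\end{lemma}

For $m\in[n^{-1},n^{-1/2}]$, let $\Class(m)$ be the class of problems with
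$\mm\le2m$. Since $\lambda_k\le1/k$, the class $\Class(n^{-1/2})$ contains
every problem. Our rates are
\[
\rho_p(m)=\Big(\frac{m^{p-1}}{n}\Big)^{\frac1{p+1}}
\qquad\text{and}\qquad
\psi(m)=\frac{\log n}{n\log\big(1+\frac{\log n}{nm}\big)} .
\]
Both are at least $m$ on this range.

\subsection{Gradient updates and stopping rules}

Let $z=\frac1n\sum_iy_ik_{x_i}$. The iteration of~\cite{RWY} can be written
as
\begin{equation}\label{EqGD}
f_0=0,\qquad f_{t+1}=f_t+\alpha_t(z-\Sighat f_t).
\end{equation}
A \emph{filter} is a function $g$ with $g(0)=0$. It defines the estimate
$\fhat_g=\Sighat^+g(\Sighat)z$, where $\Sighat^+$ is the pseudoinverse. By
induction, $f_t$ has the filter $g=1-r_t$, where
\[
r_t(\lambda)=\prod_{\tau=0}^{t-1}(1-\alpha_\tau\lambda)
\]
is the \emph{residual polynomial}. For $p\ge1$ and $\mu>0$, define the
effective dimensions
\[
\Nhat_p(\mu)=\sum_j\min\{1,\lamhat_j/\mu\}^p,
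\qquad
\N_p(\mu)=\sum_j\min\{1,\lambda_j/\mu\}^p .
\]
The squared critical radius $\widehat\varepsilon_n^{\,2}$ of~\cite{RWY}
solves $4e^2\Nhat_1(\mu)=n\mu$. Unit steps are always valid in the sense of
that paper, and with them its stopping time is
\begin{equation}\label{EqRWY}
\That=\max\big\{t\in\mathbb N:\ 4e^2\,t\,\Nhat_1(1/t)\le n\big\}.
\end{equation}
If $K=0$, all iterates vanish, and we set $f_{\That}=0$ and $1/\That=0$.

\subsection{Underfitting and overfitting at the same time}

The following informal calculation explains the exponents. Take the kernel
$\one\{x=x'\}$, which was also used in the simulations of~\cite{DFH}.
Suppose that one category has probability $a\gg1/n$, that about $n$ others
have probability $1/n$ each, and that $f^*$ is the indicator of the first.
The minimax risk is of order $1/n$.

A filter with $g(a)\le1/2$ underfits the frequent category and pays about
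$a$. Any filter also fits noise on the rare categories and pays about
$g(1/n)^2$. Positive steps give filters that grow linearly near zero, so
$g(a)\ge1/2$ forces $g(1/n)\gtrsim(na)^{-1}$. The two costs are equal at
$a=n^{-2/3}$. Steps of both signs can cancel the linear term. They cannot
also cancel the quadratic term, because
\[
\log r_t(\lambda)=-\lambda\sum_\tau\alpha_\tau
-\frac{\lambda^2}{2}\sum_\tau\alpha_\tau^2-\cdots .
\]
The balance then becomes $a=(na)^{-4}$, that is, $a=n^{-4/5}$.

\section{Main results and their consequences}

\subsection{Lower bounds and matching rules}

Given $m$, call a step \emph{long} if $\alpha_\tau\ge1/(16m)$. For
comparison, the steps in~\cite{RWY} are at most one. Let $\F_\pm(m,s)$ be
the set of all iterates~\eqref{EqGD} that can be formed from the data with
any number of real steps, of which at most $s$ are long. Let $\F_+(m,s)$ be
the subset obtained with non-negative steps.

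\begin{theorem}[Limits of gradient descent]\label{ThmLower}
Let $m\in[n^{-1},n^{-1/2}]$. Each of the following bounds holds for some
problem in $\Class(m)$ and some $f^*$ with $\|f^*\|_\Hil=1$:
\begin{enumerate}
\item[(a)] $\E\|f_{\That}-f^*\|_2^2\ \ge\ c\,n^{-1/2}$;
\item[(b)] $\E\big[\inf_{f\in\F_+(m,c/m)}\|f-f^*\|_2^2\big]\ \ge\ c\,(m/n)^{1/3}$;
\item[(c)] $\E\big[\inf_{f\in\F_\pm(m,c/m)}\|f-f^*\|_2^2\big]\ \ge\ c\,(m^3/n)^{1/5}$.
\end{enumerate}
\end{theorem}

To attain these bounds, we change the exponent in the critical inequality.
Put $\mu_0=(\log n)^2/n$, and for $p\in\{2,4\}$ define
\begin{equation}\label{EqMu}
\muhat_p=\min\big\{\mu\ge\mu_0:\ \Nhat_p(\mu)\le n\mu\big\}.
\end{equation}
The function $\Nhat_p$ is continuous, non-increasing and at most $1/\mu$.
Hence the minimum exists and is at most $n^{-1/2}$.

\begin{theorem}[Matching stopping rules]\label{ThmUpper}
The following hold for every $m\in[n^{-1},n^{-1/2}]$ and every problem in
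$\Class(m)$.
\begin{enumerate}
\item[(a)] The rule~\eqref{EqRWY} satisfies $R(f_{\That})\le Cn^{-1/2}$.
\item[(b)] With steps $\alpha_\tau=1$ and stopping time
$\That_2=\lfloor1/\muhat_2\rfloor$,
\[
R(f_{\That_2})\le C\,\E\muhat_2\le C'(m/n)^{1/3}.
\]
\item[(c)] With steps $\alpha_\tau=(-1)^\tau$ and stopping time
$\That_4=2\lfloor1/\muhat_4^2\rfloor$,
\[
R(f_{\That_4})\le C\,\E\muhat_4\le C'(m^3/n)^{1/5}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Remarks:} None of these rules uses $m$ or a long step. Since
$\muhat_4\le\muhat_2\le\max\{\widehat\varepsilon_n^{\,2},\mu_0\}$, the new
rules also obey a critical radius bound, up to the additive term $\mu_0$.

Two consecutive steps in part~(c) multiply the residual vector by $I-K^2$.
This is one step of gradient descent on the coefficients of the kernel
expansion, the parameterization that Section~2.2 of~\cite{RWY} mentions and
then sets aside. In the worst case it is thus statistically better
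than~\eqref{EqGD} with positive steps, although it needs more iterations.
Negative steps have been used for a different purpose in min-max
optimization~\cite{SA}.

That $\N_2$, rather than $\N_1$, governs the variance is familiar from ridge
regression and gradient descent~\cite{HKZ,Wu}. The lower bound for
$t>\That$ in Theorem~1(c) of the arXiv version of~\cite{RWY} treats
$\Nhat_2$ and $\Nhat_1$ as comparable, and it fails when they are not. For
example, if $K=I/n$, $f^*=0$ and $t=\lceil\sqrt n\rceil>\That$, then
$\E\|f_t-f^*\|_n^2\le t^2/n^2$, whereas $\Nhat_1(1/t)/n=t/n$.

\medskip

We next allow arbitrary estimators. Let
$\dhat=\min\{k\ge1:\lamhat_k<k/n\}$, and let $\fhat_{\rm cut}$ be the
estimate with filter $g(\lambda)=\one\{\lambda\ge\dhat/n\}$.

\begin{theorem}[Limits of all estimators]\label{ThmAll}
Let $m\in[n^{-1},n^{-1/2}]$. For every estimator $\fhat$ that depends only
on the data, the kernel and $m$, there is a problem in $\Class(m)$ with
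$R(\fhat)\ge c\,\psi(m)$. Conversely, $R(\fhat_{\rm cut})\le C\psi(m)$ for
every problem in $\Class(m)$.
\end{theorem}

The ratio $\psi(m)/m$ stays bounded exactly when $m\gtrsim(\log n)/n$.
Below this level, the sample cannot replace knowledge of $\PP$. A
separation of a similar kind is known in binary classification~\cite{GPS}.

\subsection{Some consequences for minimax optimality}

Let $\Gamma(\fhat)$ be the supremum of $R(\fhat)/R^*$ over all problems with
$\lambda_1\ge1/n$. In the excluded problems, the zero function is already
minimax-optimal up to a constant.

\begin{corollary}\label{CorRatio}
We have $\Gamma(f_{\That})\asymp n^{1/2}$. The infimum of $\Gamma$ is of
order $n^{1/3}$ over estimators with values in $\F_+(1/n,cn)$, of order
$n^{1/5}$ over estimators with values in $\F_\pm(1/n,cn)$, and of order
$\log n/\log\log n$ over all estimators that do not depend on $\PP$.
\end{corollary}

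The polynomial gaps persist for a problem that does not change with $n$.

\begin{corollary}\label{CorFixed}
Let $(\F,p)$ be $(\F_+,2)$ or $(\F_\pm,4)$. There is a single problem such
that, for infinitely many $n$,
\[
R^*\le\frac{C\log n}{n}
\qquad\text{and}\qquad
\sup_{\|f^*\|_\Hil\le1}\E\Big[\inf_{f\in\F(1/n,0)}\|f-f^*\|_2^2\Big]
\ge\frac{n^{-p/(p+1)}}{\log n}.
\]
\end{corollary}

\subsection{Comparison with other iterations}

\paragraph{Momentum:} Suppose that we add $\beta_t(f_t-f_{t-1})$ to the
update~\eqref{EqGD}, where $f_{-1}=0$, $\alpha_t>0$ and $\beta_t\ge0$. With
data-dependent coefficients, this includes the heavy-ball, Chebyshev and
conjugate gradient methods. The residual polynomials satisfy
$r_{-1}=r_0=1$ and
\[
r_{t+1}-r_t=\beta_t(r_t-r_{t-1})-\alpha_t\lambda r_t .
\]
Thus $r_t$ is a multiple of the characteristic polynomial of a symmetric
tridiagonal matrix, with squared off-diagonal entries
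$\beta_\tau/(\alpha_\tau\alpha_{\tau-1})$, and its roots are real. They are
positive, since induction gives $r_{t+1}\ge r_t\ge1$ for $\lambda\le0$.
Hence the $t$-th iterate lies in $\F_+(m,t)$, and
Theorem~\ref{ThmLower}(b) covers the first $c/m$ iterations of all these
methods.

\paragraph{Long steps:} When $m=1/n$, Theorem~\ref{ThmLower} permits $cn$
long steps. This number has the correct order.

\begin{proposition}\label{PropLong}
For every design and every filter $g$, the estimate $\fhat_g$ is an iterate
of~\eqref{EqGD} with at most $n+1$ positive steps. In particular,
$\fhat_{\rm cut}\in\F_+(m,n+1)$.
\end{proposition}

\subsection{Connections to kernel ridge regression}

The ridge estimate $\fhat_\nu$ with inverse penalty $\nu>0$ has the filter
$\nu\lambda/(1+\nu\lambda)$. The parallel with early stopping drawn
in~\cite{RWY} extends to the worst-case rates, provided that the steps are
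positive.

\begin{proposition}\label{PropRidge}
Theorem~\ref{ThmLower}(b) holds with the infimum taken over
$\{\fhat_\nu:\nu>0\}$. The bounds of Theorem~\ref{ThmUpper}(b) hold for
$\fhat_\nu$ with $\nu=1/\muhat_2$.
\end{proposition}

\section{Proofs}

We give the main arguments here. The lemmas on random operators are proved
in Appendix~\ref{AppOperators}.

\subsection{Proof of Theorem~\ref{ThmLower}}

\subsubsection{Polynomials with real roots}

The following lemma makes the expansion of $\log r_t$ rigorous, uniformly
in the degree and in the location of the roots. It rests on the classical
fact that $\log|r|$ is concave between the roots of a real-rooted
polynomial $r$.

\begin{lemma}\label{LemPoly}
Let $\gamma\in(0,1]$ and $L\ge1$. Let $r(u)=\prod_i(1-u/z_i)$ have real
non-zero roots, of which $s$ lie in $(0,1]$, and suppose that $r(v)\le1/2$
for some $v\in[0,L]$. Let $q=2$; if all roots are positive, $q=1$ is also
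allowed. Put $\epsilon=\gamma^2/(2000L^q)$. Then
\[
A=\{u\in[0,1]:\ |1-r(u)|\le\epsilon\}
\]
is a union of at most $2(s+1)$ intervals, of total length at most $\gamma$.
\end{lemma}

\begin{proof}
Let $h=\log|r|$. Then $h(0)=0$, $|h|\le2\epsilon$ on $A$, and
$h''(u)=-\sum_i(u-z_i)^{-2}$. Removing the roots splits $[0,1]$ into at most
$s+1$ pieces. On each piece, $r$ has constant sign and $h$ is concave, so
$A$ meets the piece in at most two intervals.

Suppose that $h''\le-\beta<0$ on a piece, and let $I$ be one of these
intervals. The value of $h$ at the midpoint of $I$ exceeds the mean of its
endpoint values by at least $\beta|I|^2/8$ and at most $4\epsilon$.
Therefore
\begin{equation}\label{EqSublevel}
|A\cap\text{piece}|\le12\sqrt{\epsilon/\beta}.
\end{equation}
If $s\ge1$, every piece has a root as an endpoint. On a piece of length
$\ell$ we may then take $\beta=\ell^{-2}$. Summing over the pieces gives
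$|A|\le12\sqrt\epsilon\le\gamma$.

Now let $s=0$, and suppose that $|A|>\gamma$. Choose $u_0\in A$ with
$u_0\ge\gamma$. We show that $r>1/2$ on $[0,L]$, which is a contradiction.

If $q=1$, all roots exceed one. With $\eta=\sum_i1/z_i$, we have
$-2\epsilon\le h(u_0)\le-\eta\gamma$, so $\eta L\le2\epsilon L/\gamma<1/2$.
It follows that $r(u)\ge1-\eta u>1/2$ on $[0,L]$.

If $q=2$, apply~\eqref{EqSublevel} on $[0,1]$ with
$\beta=\sum_i(1+|z_i|)^{-2}$. This gives
$\beta\le144\epsilon/\gamma^2=0.072/L^2$. Every root therefore satisfies
$1+|z_i|\ge3L$, and so $|z_i|\ge2L$. For $u\in[0,L]$ we obtain
$|u-z_i|\ge|z_i|/2\ge(1+|z_i|)/3$. Hence $r>0$ and $|h''|\le9\beta$ on
$[0,L]$. By the mean value theorem, $|h'|\le2\epsilon/\gamma$ at some point
of $(0,u_0)$. Consequently, on $[0,L]$,
\[
|h|\le L\Big(\frac{2\epsilon}{\gamma}+9\beta L\Big)\le0.001+0.648<\log2 .
\qedhere
\]
\end{proof}

\subsubsection{Diagonal kernels}\label{SecDiagonal}

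On a countable set, consider the kernel $\Ker(x,x')=\kappa_x\one\{x=x'\}$
with weights $\kappa_x\in[0,1]$. This is linear regression with the
features $\sqrt{\kappa_x}\,e_x$, and the eigenvalues are
$\kappa_x\PP(\{x\})$. Let $N_x$ be the number of samples at $x$, and let
$\bar y_x$ be their mean response, with $\bar y_x=0$ if $N_x=0$. The
operator $\Sighat$ is multiplication by $\kappa_xN_x/n$, so
\begin{equation}\label{EqDiagonal}
\fhat_g(x)=g(\kappa_xN_x/n)\,\bar y_x .
\end{equation}
Suppose that $\PP$ gives mass $a$ to a point $0$, and mass $m\ge1/n$ to each
of the points $1,\dots,D$. Let $\kappa_0=1$ and $f^*=\one_{\{0\}}$, so that
$\|f^*\|_\Hil=1$. The masses and weights of all other points are arbitrary.

\begin{lemma}\label{LemDiagonal}
There is a universal $c_1>0$ with the following property. If $a\ge m$ and
$D\ge1/c_1$, there are weights $\kappa_1,\dots,\kappa_D$, depending only on
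$(n,m,a,D)$, such that
\[
\E\Big[\inf_{f\in\F(m,c_1D)}\|f-f^*\|_2^2\Big]
\ge c\min\Big\{a,\ \frac Dn\Big(\frac ma\Big)^p\Big\}
\]
for both $(\F,p)=(\F_+,2)$ and $(\F,p)=(\F_\pm,4)$.
\end{lemma}

\begin{proof}
We first find an event of constant probability on which the small empirical
eigenvalues are well spread. Call $j\in\{1,\dots,D\}$ \emph{good} if
\[
nm/2\le N_j\le16nm\qquad\text{and}\qquad\bar y_j^2\ge1/N_j .
\]
Since $nm\ge1$, the Paley--Zygmund inequality gives
$\Pr[N_j\ge nm/2]\ge1/8$. Markov's inequality gives
$\Pr[N_j>16nm]\le1/16$. Given $N_j\ge1$, the variable $\sqrt{N_j}\,\bar y_j$
is standard normal. Each $j$ is therefore good with probability at least
$1/64$.

Draw $\kappa_1,\dots,\kappa_D$ independently and uniformly from $[0,1]$.
This does not affect the law of the data. Put $u_j=\kappa_jN_j/(16nm)$.
Given the data, the $u_j$ with $j$ good are independent, lie in $[0,1]$,
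and have densities at most $32$. Partition $[0,1]$ into $D$ cells of equal
length. Let $G$ be the number of good indices, and let $J$ be the number of
cells that their $u_j$ occupy. Let $Q$ count the ordered pairs of good
indices, equal or not, that share a cell. Then $G^2\le JQ$ and
$\E Q\le33D$. By the Cauchy--Schwarz inequality,
\[
\E J\ge\frac{(\E G)^2}{\E Q}\ge2c_0D,
\qquad\text{where }c_0=\frac1{66\cdot64^2}.
\]
As $J\le D$, we have $\Pr[J\ge c_0D]\ge c_0$. Also
$\Pr[N_0>2na/c_0]\le c_0/2$. Given everything except the noise at the point
$0$, we have $\bar y_0\in[0,1]$ with probability at least $1/3$. Thus
\begin{equation}\label{EqEvent}
\mathcal E=\{J\ge c_0D,\ \ N_0\le2na/c_0,\ \ 0\le\bar y_0\le1\}
\end{equation}
has probability at least $c_0/6$. This step is valid for every $a>0$. By
Fubini's theorem, we can fix weights for which the same bound holds.

The rest of the argument is deterministic on $\mathcal E$. Let
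$c_1=c_0/32$, take any schedule with $s\le c_1D$ long steps, and put
$r(u)=r_t(16mu)$. The roots of $r$ in $(0,1]$ correspond exactly to the long
steps. Set $v=N_0/(16nm)$ and $L=a/(8c_0m)$, so that $v\le L$ and $L\ge1$.

If $r(v)>1/2$, then $f_t(0)=(1-r(v))\bar y_0\le1/2$
by~\eqref{EqDiagonal}, and the loss is at least $a/4$.

Otherwise, apply Lemma~\ref{LemPoly} with $\gamma=c_0/4$ and $q=p/2$. An
interval of length $\ell$ meets at most $\ell D+2$ cells. So $A$ meets at
most $\gamma D+4(s+1)\le c_0D/2$ cells, and at least $c_0D/2$ good indices
have $u_j\notin A$. Each of them contributes
\[
m\,f_t(j)^2=m\,(1-r(u_j))^2\,\bar y_j^2\ge\frac{\epsilon^2}{16n}
\]
to the loss. Since $\epsilon^2\ge c(m/a)^p$, the claim follows.
\end{proof}

\subsubsection{Completing the proof}

Take $D=\lfloor1/(2m)\rfloor\ge1/(4m)$, and put the remaining mass on one
point of weight zero. Only one eigenvalue can exceed $m$, so
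$\mm\le1/n+m\le2m$ and the problem lies in $\Class(m)$. Parts~(b) and~(c)
follow from Lemma~\ref{LemDiagonal} with $a=\rho_p(m)$. This value lies in
$[m,n^{-1/2}]$ and solves $a=(m/a)^p/(nm)$.

For part~(a), take $\kappa_1=\dots=\kappa_D=1$ and $a=c_0^2/(4\sqrt n)$.
Replace $J$ by $G$ in~\eqref{EqEvent}. The resulting event does not involve
the weights, and since $G\ge J$, it has probability at least $c_0/6$. On
this event,
\[
\Nhat_1(1/t)\ge c_0D\min\{1,tm/2\}\ge\frac{c_0}{8}\min\{\sqrt n,t\},
\]
so~\eqref{EqRWY} gives $\That\le\sqrt n/c_0$. Then
$f_{\That}(0)\le\That N_0/n\le1/2$, and the loss is at least $a/4$. \qed

\subsection{Proof of Theorem~\ref{ThmUpper}}

Let $\zeta$ be the smallest non-negative number such that
\[
\Sigma\preceq4\Sighat+\zeta I\qquad\text{and}\qquad
\Sighat\preceq4\Sigma+\zeta I .
\]
For a problem in $\Class(m)$, fix $d\le2nm$ with $\lambda_{d+1}\le2m$. Let
$\Shat$ be the compression of $\Sighat$ to the orthogonal complement of the
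top $d$ eigenvectors of $\Sigma$. The Courant--Fischer theorem gives
$\lamhat_{d+j}\le\lambda_j(\Shat)$.

\begin{lemma}\label{LemNorms}
For every problem in $\Class(m)$,
\[
\E\tr(\Shat^p)\le Cm^{p-1}\ \ (p=2,4),\qquad
\E\|\Shat\|_\op+\E\zeta\le C\psi(m),\qquad
\Pr[\zeta>\mu_0]\le2/n .
\]
\end{lemma}

The next lemma is deterministic. It allows us to pass between the empirical
and population variances without losing a logarithm. Write $\N_p(A;\mu)$ for
the effective dimension formed from the eigenvalues of $A$, and let
$h_\mu(\lambda)=\min\{1,\lambda/\mu\}^p/\lambda$, with $h_\mu(0)=0$.

\begin{lemma}\label{LemTrace}
Let $p\in\{2,4\}$, and let $A,B$ be positive semidefinite trace class
operators with $A\preceq4B+\mu I$. Then
$\tr(A\,h_\mu(B))\le69\,\N_p(A;\mu)+\frac14\N_p(B;\mu)$.
\end{lemma}

Let $g$ be a filter that depends only on the design and satisfies
$0\le g\le1$ on $[0,1]$. Given the design, $z$ has mean $\Sighat f^*$ and
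covariance $\Sighat/n$. The conditional risk of $\fhat_g$ is therefore
$B^2+V$, where
\begin{align}
B^2&=\|\Sigma^{1/2}(I-g(\Sighat))f^*\|_\Hil^2
\ \le\ 4\sup_{\lambda\in[0,1]}\lambda(1-g(\lambda))^2+\zeta,\label{EqBias}\\
V&=\frac1n\tr\big(\Sigma\,\Sighat^+g(\Sighat)^2\big)
\ \le\ \frac1n\sum_{j:\lamhat_j>0}\Big(4+\frac{\zeta}{\lamhat_j}\Big)
g(\lamhat_j)^2.\label{EqVar}
\end{align}

For part~(a), the bound $\Nhat_1(1/t)\le t$ gives
$\That\ge\lfloor\sqrt n/(2e)\rfloor$. The filter satisfies
$g(\lambda)\le\min\{1,\That\lambda\}$ and
$\lambda(1-g(\lambda))^2\le1/(2e\That)$. By~\eqref{EqRWY}, we have
$\sum_jg(\lamhat_j)^2\le n/\That$ and
$\sum_jg(\lamhat_j)^2/\lamhat_j\le n$. Hence $B^2+V\le5/\That+2\zeta$. The
claim follows from Lemma~\ref{LemNorms}, since $\psi(m)\le m+(\log n)/n$.

In parts~(b) and~(c), the filter is $g(\lambda)=1-(1-\lambda^{p/2})^T$ with
$T=\lfloor\muhat_p^{-p/2}\rfloor\ge\frac12\muhat_p^{-p/2}$. On $[0,1]$ it
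satisfies
\begin{equation}\label{EqFilter}
0\le g(\lambda)\le\min\{1,\lambda/\muhat_p\}^{p/2}
\qquad\text{and}\qquad
\lambda(1-g(\lambda))^2\le\muhat_p ,
\end{equation}
the latter because $u\exp(-u^{p/2})\le1$ for $u\ge0$. We use no other
property of $g$.

\subsubsection{The rule does not stop too late}

Define $\mu_p$ as in~\eqref{EqMu}, with $\N_p$ in place of $\Nhat_p$. We
claim that, with probability at least $1-3/n$,
\begin{equation}\label{EqGood}
\zeta\le\mu_0\qquad\text{and}\qquad\muhat_p\ge\mu_p/276 .
\end{equation}
The second inequality is trivial if $\mu_p=\mu_0$. Otherwise
$\N_p(\mu_p)=n\mu_p$ by continuity. The variable
$\tr(\Sighat\,h_{\mu_p}(\Sigma))$ is a sum of $n$ independent terms in
$[0,1/(n\mu_p)]$, and its mean is $n\mu_p$. By the Chernoff bound, it is at
least $n\mu_p/2$, except with probability $\exp(-(n\mu_p)^2/8)\le1/n$.

If in addition $\zeta\le\mu_0$, then Lemma~\ref{LemTrace} with
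$(A,B)=(\Sighat,\Sigma)$ gives $\Nhat_p(\mu_p)\ge n\mu_p/276$. So either
$\muhat_p>\mu_p$, or
\[
n\muhat_p\ge\Nhat_p(\muhat_p)\ge\Nhat_p(\mu_p)\ge n\mu_p/276 .
\]
Together with Lemma~\ref{LemNorms}, this proves the claim.

\subsubsection{Bounding the bias and variance}

On the event~\eqref{EqGood}, the bound~\eqref{EqBias} gives
$B^2\le5\muhat_p$. We also have
$\N_p(\muhat_p)\le276^p\N_p(\mu_p)\le Cn\muhat_p$. Applying
Lemma~\ref{LemTrace} again, now with $(A,B)=(\Sigma,\Sighat)$, we obtain
\[
V\le\frac1n\tr\big(\Sigma\,h_{\muhat_p}(\Sighat)\big)
\le\frac{69\,\N_p(\muhat_p)+\frac14\Nhat_p(\muhat_p)}{n}\le C\muhat_p .
\]
Off this event, $B^2\le1$ and $V\le1/(n\muhat_p)\le1$, because
$\tr\Sigma\le1$ and $h_\mu\le1/\mu$. As $\muhat_p\ge1/n$, we conclude that
$R(\fhat_g)\le C\,\E\muhat_p$.

Finally, $\Nhat_p(\mu)\le d+\mu^{-p}\tr(\Shat^p)$, and therefore
\[
\muhat_p\le\max\Big\{\mu_0,\ \frac{2d}{n},\
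\Big(\frac{2\tr(\Shat^p)}{n}\Big)^{\frac1{p+1}}\Big\}.
\]
Since $\rho_p(m)\ge\max\{m,n^{-4/5}\}$, Jensen's inequality and
Lemma~\ref{LemNorms} give $\E\muhat_p\le C\rho_p(m)$. \qed

\subsection{Proof of Theorem~\ref{ThmAll}}

\paragraph{Upper bound:} The cut-off keeps fewer than $\dhat$ eigenvalues,
each at least $\dhat/n$. By~\eqref{EqBias} and~\eqref{EqVar}, we have
$B^2+V\le8\dhat/n+2\zeta$. If $\dhat>d+1$, then
$(\dhat-1)/n\le\lamhat_{\dhat-1}\le\lamhat_{d+1}$. So in all cases
$\dhat/n\le(d+1)/n+\|\Shat\|_\op$, and Lemma~\ref{LemNorms} completes the
proof.

\paragraph{Lower bound:} We hide one frequent category among the rare
categories that happen to be oversampled. Let $D=\lfloor1/(2m)\rfloor$. Use
the diagonal kernel with weight one on $\{1,\dots,D\}$ and weight zero on an
extra point, which carries all unassigned mass. Let $\PP_0$ give mass $m$ to
each $j\le D$, and set $a=\psi(m)/10$.

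If $a\le m$, the claim follows from Lemma~\ref{LemMinimax}, because $\PP_0$
has $m\ge\mm\ge\min\{m,D/n\}\ge m/4$. So suppose that $a>m$. For
$1\le j\le D$, obtain $\PP_j$ from $\PP_0$ by raising the mass of $j$ to $a$.
All these problems lie in $\Class(m)$. Let $Q_j$ be the law of the sample
under $\PP_j$ with $f^*=\one_{\{j\}}$, and let $Q_0$ be its law under $\PP_0$
with $f^*=0$.

With $x=(\log n)/(nm)$, we have $\psi(m)/m=x/\log(1+x)\le1+x$. In
particular, $ea/m\le1+x\le1+\log n$. The extra point makes a negative
contribution to the Kullback--Leibler divergence, so
\[
\mathrm{KL}(Q_j\,\|\,Q_0)\le n\Big(a\log\frac am+\frac a2\Big)
\le na\log(1+x)=\frac{\log n}{10}.
\]
Let $E_j$ be the event that $\|\fhat-\one_{\{j\}}\|_{L^2(\PP_j)}^2\le a/4$.
On $E_j$, the set $\{i\le D:\fhat(i)\ge1/2\}$ contains $j$ and has at most
$1+a/m\le2+\log n$ elements. Hence at most $2+\log n$ of the events $E_j$ can
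occur together. Since $D\ge\sqrt n/4$, some $j$ satisfies
$Q_0(E_j)\le(2+\log n)/D\le n^{-1/3}$. For this $j$, the data processing
inequality gives
\[
Q_j(E_j)\le\frac{\mathrm{KL}(Q_j\,\|\,Q_0)+\log2}{\log(1/Q_0(E_j))}\le\frac12 .
\]
The risk under $\PP_j$ is therefore at least $a/8$. \qed

\subsection{Proof of Corollaries}

\paragraph{Proof of Corollary~\ref{CorRatio}:} For the lower bounds, take
$m=1/n$ in Theorems~\ref{ThmLower} and~\ref{ThmAll}. The problems constructed
there have $\lambda_1\ge1/n$ and $R^*\le4/n$. For the upper bounds, a problem
with $\lambda_1\ge1/n$ has $n^{-1}\le\mm\le2n^{-1/2}$. It lies in $\Class(m)$
for $m=\min\{\mm,n^{-1/2}\}$, and $R^*\ge cm$. The ratios $\rho_p(m)/m$ and
$\psi(m)/m$ are largest at $m=1/n$, where they equal $n^{1/(p+1)}$ and
$\log n/\log(1+\log n)$. \qed

\paragraph{Proof of Corollary~\ref{CorFixed}:} Take $n_1$ large and
$n_{l+1}=\lceil e^{n_l}\rceil$. Build a diagonal kernel from disjoint blocks
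of the form in Section~\ref{SecDiagonal}. Block $l$ has the parameters
\[
m=1/n_l,\qquad a=n_l^{-p/(p+1)},\qquad D=\lfloor2^{-l-1}n_l\rfloor,
\]
and the weights that Lemma~\ref{LemDiagonal} supplies for $n=n_l$. The masses
sum to less than one, and the remainder goes to a point of weight zero.

For $l\ge2$, the eigenvalues above $1/n_l$ come from the earlier blocks and
from one point of block $l$. There are at most $n_{l-1}\le\log n_l$ of them,
so $R^*\le C(\log n_l)/n_l$. Lemma~\ref{LemDiagonal}, applied to block $l$,
gives the lower bound $c\,2^{-l}n_l^{-p/(p+1)}$. This suffices because
$2^l=o(\log n_l)$. \qed

\subsection{Proof of Propositions}

\paragraph{Proof of Proposition~\ref{PropLong}:} We may assume that
$K\ne0$. Let $\nu_1<\dots<\nu_k$ be its distinct positive eigenvalues. Let
$\pi$ be the polynomial of degree at most $k$ that equals $1-g$ at
$0,\nu_1,\dots,\nu_k$, and let
$\omega(\lambda)=\lambda\prod_i(1-\lambda/\nu_i)$. For every $M$, the
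polynomial $r=\pi-M\omega$ has the same values as $\pi$ at these points.

Since $\omega$ changes sign at each $\nu_i$, for large $M$ the polynomial $r$
has a root near each $\nu_i$. It has another in $(0,\nu_1/2)$, because
$r(0)=1$ and $r(\nu_1/2)<0$. Thus all $k+1$ roots of $r$ are positive. Their
reciprocals are the required steps. \qed

\paragraph{Proof of Proposition~\ref{PropRidge}:} With $\nu=1/\muhat_2$, the
ridge filter satisfies~\eqref{EqFilter} for $p=2$, which gives the upper
bound. For the lower bound, put $r(u)=1/(1+16m\nu u)$. The function $1-r$ is
concave and increasing, and it vanishes at zero. If $r(v)\le1/2$ for some
$v\le L$, then $1-r(u)\ge u/(2L)$ on $[0,1]$. Hence the conclusion of
Lemma~\ref{LemPoly} holds with $q=1$ and $s=0$, and the proof of
Lemma~\ref{LemDiagonal} applies unchanged. \qed

\section{Discussion}

For general bounded kernels, the stopping rule of~\cite{RWY} can be improved
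by a polynomial factor, and we have found the exact extent of the possible
improvement. A better stopping time reduces the worst-case ratio from
$n^{1/2}$ to $n^{1/3}$, and negative steps reduce it to $n^{1/5}$. To go
further, a polynomial method needs non-real roots or very many long steps.
A factor $\log n/\log\log n$ remains for every estimator.

These are worst-case statements, and they are consistent with the optimality
of early stopping for regular kernels. We have fixed the noise variance and
the radius of the Hilbert ball at one, and have not optimized the constants
or the number of iterations. It would be interesting to find the
corresponding ratios for a fixed classical kernel, such as a Sobolev kernel,
when only the covariate distribution is arbitrary.

\appendix

\section{Proof of Lemma~\ref{LemMinimax}}\label{AppMinimax}

Let $\phi_j$ be the eigenfunctions with $\lambda_j>0$, normalized in
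$L^2(\PP)$. The statistic $\frac1n\sum_iy_i\phi_j(x_i)$ is unbiased for the
$j$-th coefficient of $f^*$. Its variance is at most $2/n$, since
$|f^*|\le1$. Keeping the first $k$ coefficients gives risk at most
$2k/n+\lambda_{k+1}$.

For the lower bound, assume that $\mm>0$, and put $k=\lceil n\mm/2\rceil$ and
$\tau^2=\mm/(2k)\le1/n$. Then $\lambda_k\ge\mm-(k-1)/n\ge\mm/2$, so all the
functions $\tau\sum_{j\le k}\pm\phi_j$ lie in the unit ball of $\Hil$.
Changing one sign gives a Kullback--Leibler divergence of $2n\tau^2\le2$.
Assouad's lemma~\cite[Theorem~2.12]{Tsybakov} then shows that any estimator
misidentifies at least $ck$ signs in expectation for one of these functions.
Hence $R^*\ge ck\tau^2=c\,\mm/2$. \qed

\section{Auxiliary results for Theorems~\ref{ThmUpper}
and~\ref{ThmAll}}\label{AppOperators}

\subsection{A comparison with Poisson moments}

The following moment bound plays the role of a matrix Chernoff inequality.
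Its second inequality is known~\cite{Ahle}.

\begin{lemma}\label{LemPoisson}
Let $v_1,\dots,v_n$ be i.i.d.\ vectors in a Hilbert space, with
$\|v_i\|\le1$ and $\|\E[v_i\otimes v_i]\|_\op\le s$. Let
$S=\sum_iv_i\otimes v_i$, and let $Z$ be Poisson with mean $ns$. For every
integer $p\ge1$,
\[
s\,\E\tr(S^p)\le\E Z^p\le\Big(\frac{p}{\log(1+p/(ns))}\Big)^p .
\]
\end{lemma}

\begin{proof}
Write $v=v_1$ and $S=W+v\otimes v$. By symmetry,
$\E\tr(S^p)=n\,\E\langle v,S^{p-1}v\rangle$. Expand $S^{p-1}$. A word that
contains $W$ exactly $j$ times contributes a non-empty product
$\prod_l\langle v,W^{j_l}v\rangle$ with $\sum_lj_l=j$. This product is at
most $\langle v,W^jv\rangle$. For a unit vector this follows from Jensen's
inequality, and for $\|v\|\le1$ it then follows by scaling.

For $j\ge1$, independence gives
$\E\langle v,W^jv\rangle\le s\,\E\tr(W^j)\le s\,\E\tr(S^j)$. So the numbers
$M_0=1$ and $M_j=s\,\E\tr(S^j)$ satisfy
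\[
M_p\le ns\sum_{j=0}^{p-1}\binom{p-1}{j}M_j .
\]
The moments of $Z$ satisfy this recursion with equality, which proves the
first bound by induction. For the second, use
$Z^p\le(p/(e\theta))^pe^{\theta Z}$ with $\theta=\log(1+p/(ns))$, for which
$\E e^{\theta Z}=e^p$.
\end{proof}

\subsection{Proof of Lemma~\ref{LemNorms}}

For the moment, let $d$ and $s\ge\lambda_{d+1}$ be arbitrary, and define
$\Shat$ from this $d$. Lemma~\ref{LemPoisson} applies to $n\Shat$. Let
$\Sigma_0$ and $\Sighat_0$ be the compressions to the span of the top $d$
eigenvectors of $\Sigma$, or to all of $\Hil$ if $\dim\Hil<d$. Put
\[
\xi=\max\big\{0,\ \lambda_{\max}(\Sigma_0-2\Sighat_0),\
\lambda_{\max}(\Sighat_0-2\Sigma_0)\big\}.
\]
Write a unit vector $f\in\Hil$ as $u+v$, with $u$ in this span and $v$
orthogonal to it. Since $\|f\|_2^2=\|u\|_2^2+\|v\|_2^2$, we have
\begin{align*}
\|f\|_2^2&\le2\|u\|_n^2+\xi+s\le4\|f\|_n^2+4\|\Shat\|_\op+\xi+s,\\
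\|f\|_n^2&\le2\|u\|_n^2+2\|v\|_n^2\le4\|f\|_2^2+2\xi+2\|\Shat\|_\op .
\end{align*}
Therefore
\begin{equation}\label{EqZeta}
\zeta\le s+2\xi+4\|\Shat\|_\op .
\end{equation}

To bound $\xi$, we use the following consequence of Lieb's
theorem~\cite[Corollary~3.3]{Tropp}: for a fixed symmetric matrix $H$ and a
random symmetric matrix $X$, we have
$\E\tr e^{H+X}\le\tr e^{H+\log\E e^X}$. The matrix $n\Sighat_0$ is a sum of
independent matrices $X_i$ with $0\preceq X_i\preceq I$ and mean $\Sigma_0$.
Bounding the exponential by its chord on $[0,1]$ gives
$\log\E e^{X_i}\preceq2\Sigma_0$ and $\log\E e^{-X_i}\preceq-\Sigma_0/2$.
After $n$ applications of the inequality, we find that
$\E\tr e^{n(\Sighat_0-2\Sigma_0)}$ and $\E\tr e^{n(\Sigma_0/2-\Sighat_0)}$ are
both at most $d$. Hence
\begin{equation}\label{EqXi}
\E e^{n\xi/2}\le2d+1 .
\end{equation}

Now take $d\le2nm$ as in the statement, and $s=2m$. Since $ns\ge1$,
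Lemma~\ref{LemPoisson} gives $\E\tr(\Shat^p)\le Cm^{p-1}$ for $p=2,4$. With
$p=\lceil2\log n\rceil$, it gives
\[
\E\|\Shat\|_\op\le\frac{(2m)^{-1/p}\,p}{n\log(1+p/(2nm))}\le5\psi(m).
\]
By~\eqref{EqXi} and Jensen's inequality, $\E\xi\le4d/n\le8m$.
So~\eqref{EqZeta} yields $\E\zeta\le C\psi(m)$.

For the tail bound, take instead $d=n$ and $s=1/n$; the variable $\zeta$ does
not depend on this choice. With $p=\lceil2\log n\rceil$, Markov's inequality
gives
\[
\Pr\big[\|\Shat\|_\op>\mu_0/8\big]
\le n\Big(\frac{8p}{(\log n)^2\log(1+p)}\Big)^p\le ne^{-p}\le\frac1n .
\]
By~\eqref{EqXi}, we also have
$\Pr[\xi>\mu_0/8]\le(2n+1)e^{-(\log n)^2/16}\le1/n$. Since $s\le\mu_0/4$, the
claim follows from~\eqref{EqZeta}. \qed

\subsection{Proof of Lemma~\ref{LemTrace}}

Write $A=A_1+A_2$, where $A_1$ is the spectral part of $A$ with eigenvalues
above $\mu$, and let $H=h_\mu(B)$. The rank of $A_1$ is at most
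$\N_p(A;\mu)$. Moreover $H^{1/2}A_1H^{1/2}\preceq(4B+\mu I)H\preceq5I$. Hence
$\tr(A_1H)\le5\,\N_p(A;\mu)$.

Next, $\mu h_\mu(\lambda)\le\min\{1,\lambda/\mu\}^{p-1}$. H\"older's
inequality for Schatten norms, applied to $A_2/\mu$ and $\mu H$, gives
\[
\tr(A_2H)\le\N_p(A;\mu)^{1/p}\,\N_p(B;\mu)^{1-1/p}
\le4^{p-1}\N_p(A;\mu)+\tfrac14\N_p(B;\mu).
\]
Adding the two bounds proves the lemma. \qed

\end{document}
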